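# Forward Alignment Learns Linear Targets from Every Initialization in Deep ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward Alignment replaces the activations in a weight update by fixed random projections of the input. Woo et al. gave a convergence theorem for linear targets in a two-layer linear network, assuming white inputs, continuous time and a balanced initialization. We prove that the loss on a linear target converges to zero in ReLU residual networks with any number $L$ of two-layer blocks, identity shortcuts and no normalization. Every layer is trained and the initialization is arbitrary. The updates are discrete, on any sequence of bounded inputs, with a constant learning rate below an explicit threshold that depends on the initialization and the target. The projections must have jointly independent columns, which holds almost surely for Gaussian projections when the width is at least $L+1$ times the input dimension. For deeper blocks, a shared projection and arbitrary targets, we bound the time-averaged loss by that of any linear predictor plus a remainder. We do this in continuous time, and for discrete cross-entropy training with weight decay and separate feedback weights.

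## A Forward Alignment in residual networks

Our network has $L\ge0$ residual blocks with identity shortcuts, and each block has $q+1\ge2$ layers:

$$
\begin{aligned}
h_0&=Ax, & z_{l,0}&=W_lh_{l-1}+b_{l,0},\\
z_{l,j}&=U_{l,j}\,\phi(z_{l,j-1})+b_{l,j}\quad(1\le j\le q), & h_l&=h_{l-1}+z_{l,q}\quad(1\le l\le L),\\
y&=W_{L+1}h_L+b_{L+1,0}.
\end{aligned}\tag{1}
$$

The vectors $x$, $h_l$ and $y$ have dimensions $n_x$, $n_h$ and $n_y$. The remaining widths are arbitrary, and any bias may be left out. We call the $U_{l,j}$ *inner weights*. The activation is $\phi(z)=\max(z,\alpha z)$ with $0\le\alpha\le1$, which includes ReLU and leaky ReLU.

The case $L=0$ without biases is the linear network $y=WAx$ of Woo et al. [1, Appendix A]. For a target $\hat y=Tx$ and $E=T-WA$, they study the equations $\dot W=EC^T$ and $\dot A=W^TE$. These describe Forward Alignment with white inputs, an infinite batch and an infinitesimal learning rate. Their theorem states that $E\to0$ if $C$ has independent columns and $AC^T=\frac12W^TW$. Their evidence for nonlinear networks, and for the benefit of shortcuts, is experimental.

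After transposition, the same equations describe Feedback Alignment [2]. A result of Baldi et al. [3, Theorem 8], as presented in [4, Appendix E], gives $EC^T\to0$ from any initialization. Removing the balance condition in the linear network is therefore not new. Other results on Feedback Alignment cover deep linear networks with structured weights [5] and highly overparameterized two-layer nonlinear networks [6]. The transposition does not carry over to nonlinear networks, and we know of no earlier convergence theorem for Forward Alignment in deep nonlinear networks.

The closest work on backpropagation is that of Shamir [7]. He showed that a residual unit followed by a scalar linear output has no local minimum worse than the best linear predictor; see [8] for several blocks. His guarantee for stochastic gradient descent, however, reroutes the shortcut directly to the output and projects the output weights onto a bounded set. Tinaz et al. [9] proved that gradient descent learns a linear target at a geometric rate, for two hidden ReLU units, Gaussian inputs and a small random initialization.

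Section A.1 proves our main result, convergence to zero loss on linear targets from every initialization of (1). Section A.2 treats continuous time and recovers the theorem of [1] as a special case. Section B removes weight transport. Section C shows that, for statements about every initialization, the shortcuts and the restriction on the target cannot be dropped.

### A.1 Proof that the loss converges to zero under discrete updates

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. Let $D(z)$ be the diagonal matrix of slopes of $\phi$ at $z$, with a fixed value in $[\alpha,1]$ at zero. Then $\phi(z)=D(z)z$ and $\|D(z)\|\le1$.

For a loss $\ell(y,\hat y)$, put $e=-\nabla_y\ell$. In this subsection $\ell=\frac12|y-\hat y|^2$, so $e=\hat y-y$. The error signals are those of backpropagation:

$$
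\begin{gathered}
\delta_{L+1,0}=e,\qquad g_L=W_{L+1}^Te,\qquad \delta_{l,q}=g_l,\\
\delta_{l,j-1}=D(z_{l,j-1})U_{l,j}^T\delta_{l,j},\qquad g_{l-1}=g_l+W_l^T\delta_{l,0}.
\end{gathered}\tag{2}
$$

With the abbreviation $\delta_l=\delta_{l,0}$, the last recursion gives

$$g_l=\sum_{k=l+1}^{L+1}W_k^T\delta_k\qquad(0\le l\le L).\tag{3}$$

Let $[\,\cdot\,]_t$ denote the average over the batch used at step $t$. A batch may be one sample, a mini-batch, or a distribution with finite second moments. Forward Alignment makes the updates

$$
\begin{aligned}
\Delta A&=\eta_t[g_0x^T]_t, & \Delta W_l&=\eta_t[\delta_l(C_lx)^T]_t,\\
\Delta U_{l,j}&=\eta_t[\delta_{l,j}\psi_{l,j}(x)^T]_t, & \Delta b_{l,j}&=\eta_t[\delta_{l,j}]_t.
\end{aligned}\tag{4}
$$

The approximate activations $C_lx$ and $\psi_{l,j}(x)$ stand in for the true ones. Each $C_l$ is a fixed $n_h\times n_x$ matrix, and each $\psi_{l,j}$ is a fixed Borel function of at most linear growth. Throughout the paper we assume that some matrix $R$ satisfies

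$$C_l^TR=I\qquad(1\le l\le L+1).\tag{5}$$

Writing $C^+$ for the pseudoinverse, this holds in two natural situations.

- All layers share one matrix $C$ with independent columns. Take $R=(C^+)^T$. A Gaussian $C$ qualifies almost surely when $n_h\ge n_x$.
- The matrix $\mathbf C=(C_1\ \cdots\ C_{L+1})$ has independent columns. Take $R=(\mathbf C^+)^T(I\ \cdots\ I)^T$. Independent Gaussian $C_l$ qualify almost surely when $n_h\ge(L+1)n_x$.

For $L=0$, both reduce to the rank condition of [1].

Let $b$ collect all the biases. For an $n_y\times n_x$ matrix $T$, define

$$
\begin{gathered}
\xi=(A,\,W_1R,\dots,W_LR,\,W_{L+1}R,\,b),\qquad \xi_T=(R,\,0,\dots,0,\,T,\,0),\\
V=\tfrac12|\xi-\xi_T|^2.
\end{gathered}\tag{6}
$$

The theorem holds under either of the following conditions.

**(I)** The blocks have two layers ($q=1$), $\psi_{l,1}(x)=F_lx$ for arbitrary matrices $F_l$, and $\mathbf C$ has independent columns. All weights follow (4).

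**(II)** The blocks have any depth and (5) holds. The inner weights follow any rule that ignores future samples and keeps $\|U_{l,j}\|\le u$ for a constant $u\ge1$, for example (4) followed by clipping. All other weights follow (4).

**Theorem 1.** *Take the squared loss and a target $\hat y=Tx$, and assume (I) or (II). Fix any initial weights and biases, and let $\Lambda$ be the constant in (13). If*

$$0<\eta_t\le\frac1{\Lambda\,(1+[|x|^2]_t)}\qquad\text{for all }t,$$

*then, for every sequence of batches, all weights and biases remain bounded and*

$$\sum_{t=0}^\infty\eta_t\,[|e|^2]_t\le2V(0).\tag{7}$$

*In particular:*

*(a) Suppose $[|x|^2]_t\le r^2$ and $\eta_t=\eta\le1/(\Lambda(1+r^2))$ for all $t$. Then $[|e|^2]_t\to0$, and at most $2V(0)/(\eta\epsilon)$ steps have $[|e|^2]_t\ge\epsilon$.*

*(b) Suppose single samples $x_t$ are drawn independently from a distribution $\mu$ with finite second moment. Let $\eta_t=\min\{\eta,\,1/(\Lambda(1+|x_t|^2))\}$ for any fixed $\eta>0$. Then the expected loss under $\mu$ converges to zero almost surely.*

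The constant $\Lambda$ depends on the architecture, the initialization, $T$ and the fixed matrices, and also on $u$ in case (II). It does not depend on the batches, and it can be exponential in the depth. No assumption is made on the input covariance. Case (I) uses neither weight decay nor clipping.

The theorem also covers arbitrary labels on $N$ linearly independent inputs. In orthonormal coordinates on their span, $n_x=N$ and every function on the training set is the restriction of a linear map. This applies both to the labels and to the approximate activations. The latter may therefore come from a frozen nonlinear network, provided the rank condition holds. The input $x$ may itself be the output of a frozen first layer, as in [1, Appendix D.1].

The proof draws on several earlier ideas. In the linear case, $V$ combines the invariant of Lillicrap et al. [2] with a potential of the type used by Baldi et al. [3]. Bounding cumulative error by the decrease of a squared distance is the method of Cesa-Bianchi et al. [10]. Comparing with a network whose nonlinear part is switched off follows Shamir [7]. Lemma 1 is Euler's identity, a familiar tool for homogeneous networks [11]. The new steps are Lemma 2, in which the nonlinear blocks cancel exactly, and Lemma 4, which controls the weights that $V$ does not contain.

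**Lemma 1.** *For every sample, $e^Ty=g_0^TAx+\sum_{l,j}\delta_{l,j}^Tb_{l,j}$.*

*Proof.* From $\phi(z)=D(z)z$ and (2),

$$\delta_{l,j}^Tz_{l,j}=\delta_{l,j-1}^Tz_{l,j-1}+\delta_{l,j}^Tb_{l,j}\qquad(1\le j\le q).$$

Applying this for $j=q,\dots,1$ and using $\delta_{l,q}=g_l$, we obtain

$$g_l^Th_l=g_l^Th_{l-1}+\delta_l^TW_lh_{l-1}+\sum_{j=0}^q\delta_{l,j}^Tb_{l,j}=g_{l-1}^Th_{l-1}+\sum_{j=0}^q\delta_{l,j}^Tb_{l,j}.$$

Sum over $l$ and use $e^Ty=g_L^Th_L+e^Tb_{L+1,0}$. □

For each sample, define

$$d=\big(g_0x^T,\ \delta_1x^T,\dots,\delta_{L+1}x^T,\ (\delta_{l,j})\big),$$

where the last entry runs over the biases that are present.

**Lemma 2.** *We have $\Delta\xi=\eta_t[d]_t$. Moreover, for every choice of weights, sample, loss and matrix $T$,*

$$\langle\xi-\xi_T,\,d\rangle=e^T(y-Tx).\tag{8}$$

*Proof.* By (5), $\Delta W_lR=\eta_t[\delta_lx^T]_tC_l^TR=\eta_t[\delta_lx^T]_t$. Together with (4), this proves the first claim. For the second, expand the inner product:

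$$
\begin{aligned}
\langle\xi-\xi_T,d\rangle&=g_0^T(A-R)x+\sum_{l=1}^{L+1}\delta_l^TW_lRx-e^TTx+\sum_{l,j}\delta_{l,j}^Tb_{l,j}\\
&=\Big(g_0^TAx+\sum_{l,j}\delta_{l,j}^Tb_{l,j}\Big)-e^TTx+\Big(\sum_{l=1}^{L+1}W_l^T\delta_l-g_0\Big)^TRx.
\end{aligned}
$$

The first bracket is $e^Ty$ by Lemma 1. The second vanishes by (3). □

Put $\rho=\sqrt{8V(0)}$ and $S_l(t)=(W_l(t)-W_l(0))R$.

**Lemma 3.** *At every step,*

$$W_l(t)=W_l(0)+S_l(t)C_l^T.\tag{9}$$

*If $V(t)\le V(0)$, then $A(t)-A(0)$, $b(t)-b(0)$ and each $S_l(t)$ have norm at most $\rho$, and*

$$\|W_l(t)\|\le w:=\max_k\big(\|W_k(0)\|+\rho\|C_k\|\big).\tag{10}$$

*Proof.* Equations (4) and (5) give $\Delta W_l=\Delta W_lRC_l^T$. Summing over the steps gives (9). If $V(t)\le V(0)$, then $\xi(t)$ and $\xi(0)$ both lie within $\sqrt{2V(0)}$ of $\xi_T$. Hence $|\xi(t)-\xi(0)|\le\rho$, and (10) follows from (9). □

Under (I), write $U_l=U_{l,1}$ and define

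$$\Pi_l=(0\ \cdots\ 0\ \ C_{l+1}\ \cdots\ C_{L+1})\,\mathbf C^+,$$

with $l$ zero blocks. Since $\mathbf C^+\mathbf C=I$, we have $\Pi_lC_k=C_k$ for $k>l$ and $\Pi_lC_k=0$ for $k\le l$.

**Lemma 4.** *Assume (I). If $V(t)\le V(0)$, then $\|U_l(t)\|\le u$ for all $l$, where $u$ is the largest of $1$ and the numbers*

$$\|U_l(0)\|+\rho\,\|F_l\|\,(1+\|\Pi_l\|)\Big(1+\sum_{k=1}^{L+1}\|W_k(0)\|\Big),\qquad 1\le l\le L.\tag{11}$$

*Proof.* Let $N_{lk}=I-\Pi_l$ for $k>l$ and $N_{lk}=-\Pi_l$ for $k\le l$. Then $N_{lk}C_k=0$ for every $k$, and (3) gives

$$g_l=\Pi_lg_0+\sum_kN_{lk}W_k^T\delta_k.$$

Since $\Delta U_l=\eta_t[g_lx^T]_tF_l^T$, it follows that

$$\Delta U_l=\Big(\Pi_l\,\Delta A+\sum_kN_{lk}W_k^T\,\Delta W_kR\Big)F_l^T.\tag{12}$$

By (9) and $N_{lk}C_k=0$, the coefficient $N_{lk}W_k^T$ equals $N_{lk}W_k(0)^T$ at every step. We can therefore sum (12) exactly:

$$U_l(t)-U_l(0)=\Big(\Pi_l\big(A(t)-A(0)\big)+\sum_kN_{lk}W_k(0)^TS_k(t)\Big)F_l^T.$$

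Now apply Lemma 3 and $\|N_{lk}\|\le1+\|\Pi_l\|$. □

In both cases (I) and (II) we now have constants $w$ and $u\ge1$. Set

$$\Lambda=1+\big(1+L(q+1)u^{2q}\big)\,w^2\,(1+wu^q)^{2L}.\tag{13}$$

**Lemma 5.** *Assume (I) or (II). If $V(t)\le V(0)$, then $|[d]_t|^2\le\Lambda(1+[|x|^2]_t)\,[|e|^2]_t$.*

*Proof.* By Lemma 3, and by Lemma 4 or (II), we have $\|W_l\|\le w$ and $\|U_{l,j}\|\le u$. For $l\le L$, equation (2) then gives $|\delta_{l,j}|\le u^q|g_l|$ and $|g_{l-1}|\le(1+wu^q)|g_l|$. Since $|g_L|\le w|e|$, every $g_l$ has norm at most $w(1+wu^q)^L|e|$.

There are $L(q+1)$ signals $\delta_{l,j}$ besides $\delta_{L+1,0}=e$. Hence

$$|d|^2\le(1+|x|^2)\Big(|g_0|^2+\sum_{l,j}|\delta_{l,j}|^2\Big)\le\Lambda(1+|x|^2)|e|^2.$$

The claim follows from $|[d]_t|\le[|d|]_t$ and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1.* Since $e=Tx-y$, the right side of (8) equals $-|e|^2$. Suppose $V(t)\le V(0)$. Lemmas 2 and 5 and the bound on $\eta_t$ give

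$$V(t+1)=V(t)-\eta_t[|e|^2]_t+\frac{\eta_t^2}{2}\,|[d]_t|^2\le V(t)-\frac{\eta_t}{2}[|e|^2]_t.$$

By induction, this inequality and $V(t)\le V(0)$ hold at every step. Lemma 3, with Lemma 4 or (II), bounds all weights and biases by constants independent of the batches. Summing the inequality and using $V\ge0$ proves (7). Part (a) is immediate from (7).

For (b), write $\eta_t=\omega(x_t)$, and let $e_t(x)$ be the error on input $x$ with the weights of step $t$. These weights are independent of $x_t$. Taking expectations in (7) shows that $\sum_t\int\omega|e_t|^2\,d\mu$ has finite expectation. Thus $\int\omega|e_t|^2\,d\mu\to0$ almost surely.

Bounded weights give $|e_t(x)|^2\le c(1+|x|^2)$ for a constant $c$. For every $r$, therefore,

$$\int|e_t|^2\,d\mu\le\frac{\int\omega|e_t|^2\,d\mu}{\min_{|x|\le r}\omega(x)}+c\int_{|x|>r}(1+|x|^2)\,d\mu.$$

Let $t\to\infty$ and then $r\to\infty$. □

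### A.2 Proof of a loss bound in continuous time for blocks of any depth

In continuous time, a bound on the average loss needs no control of the inner weights, and the target can be arbitrary. Fix a distribution of $(x,\hat y)$ with finite second moments, and let $[\,\cdot\,]$ denote its expectation.

Let $\ell$ be the squared loss or the softmax cross-entropy with one-hot labels. Both are convex in $y$ and satisfy $|e|^2\le2\ell$. For cross-entropy, if $p$ is the probability assigned to the correct class, then

$$|e|^2\le2(1-p)^2\le\min\{2,\,-2\log p\}.$$

Convexity and (8) give

$$\langle\xi-\xi_T,d\rangle\le\ell(Tx,\hat y)-\ell(y,\hat y).\tag{14}$$

Let $\theta$ collect all parameters, and put $\mathcal L(\theta)=[\ell(y,\hat y)]$ and $\mathcal L_T=[\ell(Tx,\hat y)]$. On bounded sets of parameters, both $|y|$ and its Lipschitz constant in $\theta$ are $O(1+|x|)$. Hence $\mathcal L$ is locally Lipschitz.

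Let $G(\theta)$ be the right side of (4) with $\eta_t=1$. This field is locally bounded but may be discontinuous. By a *solution* we mean a locally absolutely continuous curve satisfying, for almost every $t$,

$$\dot\theta\in\mathcal G(\theta):=\bigcap_{\epsilon>0}\overline{\operatorname{conv}}\,\{G(\theta'):|\theta'-\theta|<\epsilon\}.\tag{15}$$

This includes every ordinary solution of $\dot\theta=G(\theta)$. The map $\mathcal G$ is upper semicontinuous with nonempty compact convex values. For such maps, a solution exists from every initial point and can be continued as long as it stays bounded [12, §7].

**Theorem 2.** *Assume (5), with any $L$ and $q$, and with the data and loss just described. From every initialization, every solution of (15) extends to $[0,\infty)$. For every matrix $T$, with $V$ defined by (6), it satisfies*

$$\frac1t\int_0^t\mathcal L(\theta(s))\,ds\le\mathcal L_T+\frac{V(0)}t\qquad(t>0).\tag{16}$$

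*If also the loss is squared, $\hat y=Tx$ and (I) holds, then the solution is bounded and $\mathcal L(\theta(t))\to0$.*

With a shared $C$, the bound (16) needs only $n_h\ge n_x$, whatever the depth. With $L=0$, no biases and white inputs, $\mathcal L=\frac12|E|^2$, so the last statement contains the theorem of [1]. As in [1, 2], the final step uses Barbalat's lemma, which we quote in integral form.

**Lemma 6 (Barbalat).** *A uniformly continuous integrable function on $[0,\infty)$ tends to zero.*

**Lemma 7.** *Let $P$ and $\gamma$ be continuous, with $\langle P(\theta),G(\theta)\rangle\le\gamma(\theta)$ for all $\theta$. Then $\langle P(\theta),v\rangle\le\gamma(\theta)$ for all $v\in\mathcal G(\theta)$.*

*Proof.* Fix $\theta$ and $\kappa>0$. By continuity of $P$ and $\gamma$ and local boundedness of $G$, we have $\langle P(\theta),G(\theta')\rangle\le\gamma(\theta)+\kappa$ for all $\theta'$ near $\theta$. This inequality passes to the closed convex hull. Let $\kappa\to0$. □

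Applied with both signs of $P$, Lemma 7 transfers linear identities with continuous coefficients from $G$ to $\mathcal G$. Applied with constant unit vectors, it transfers continuous bounds on the norm of any component.

*Proof of Theorem 2.* Lemma 2, inequality (14) and Lemma 7 give $\dot V\le\mathcal L_T-\mathcal L$ almost everywhere. Since $V\ge0$, integration proves (16) for as long as the solution exists.

Suppose a solution is defined on $[0,\tau)$ with $\tau<\infty$. By (16), $\sqrt{\mathcal L}$ is integrable on this interval. We show that each layer is bounded there, by induction from the output to the input.

If all later layers are bounded, (2) bounds the error signal of the current layer by a constant times $|e|$. Its approximate activation is a fixed square-integrable function of $x$. By Cauchy–Schwarz, $|e|^2\le2\ell$ and Lemma 7, its weights and bias move at speed $O(\sqrt{\mathcal L})$, so they are bounded too. The whole solution is therefore bounded on $[0,\tau)$ and extends beyond $\tau$.

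Under the additional assumptions, $\mathcal L_T=0$. Thus $V(t)\le V(0)$ and $\mathcal L(\theta(t))$ is integrable on $[0,\infty)$. By Lemma 7, the identities $\Delta W_l=\Delta W_lRC_l^T$ and (12) hold with time derivatives in place of increments. The proofs of Lemmas 3 and 4 then apply with integrals in place of sums, so $\theta$ is bounded. Consequently $\dot\theta$ is bounded and $\mathcal L(\theta(t))$ is Lipschitz in $t$. Lemma 6 gives $\mathcal L(\theta(t))\to0$. □

### A.3 Weight alignment in residual networks

Woo et al. [1, Appendix A.2] observed partial alignment between the forward weights and the fixed weights. With shortcuts and a shared projection, alignment obeys an exact law even when the network is nonlinear.

**Proposition 1.** *If all $C_l$ equal $C$, then*

$$AC^T+CA^T-\sum_{l=1}^{L+1}W_l^TW_l$$

*is constant along every solution of (15).*

*Proof.* Equations (3) and (4) and Lemma 7 give $\dot AC^T=\sum_lW_l^T\dot W_l$. Add the transpose. □

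Taking traces, $\langle A,C\rangle$ changes by exactly half the change in $\sum_l|W_l|^2$. For $L=0$ this is the invariant of [2], transposed.

Equation (33) of [1] integrates $W^T\dot W$ to $\frac12W^TW$. In general this is valid only for the symmetric part. Our proofs do not use that equation.

## B Activation Sharing with Asymmetric Paths: a loss bound without weight transport

Rule (2) sends errors through the transposed forward weights. The ASAP algorithm of [1] avoids this by using separate feedback weights, which receive the same increments as the forward weights and decay at the same rate. This mechanism is due to Kolen and Pollack [13]. We treat the case in which the whole trained network shares the single activation $x$.

Give each $W_l$ and $U_{l,j}$ a feedback matrix of the same shape, with an arbitrary initial value, and use these matrices in (2). Fix a learning rate $\eta$ and a decay factor $\lambda>0$. Each forward weight and bias receives its increment from (4), minus $\eta\lambda$ times its own value. Each feedback matrix receives the increment (4) of its partner, minus $\eta\lambda$ times its own value.

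An inner layer may instead be fixed to the identity in both paths. With $q=2$, this includes the residual block of [1, Appendix E]. Condition (5) allows the shared matrix $C=(I\ \cdots\ I)^T$, which concatenates copies of the shared activation as in [1, Appendix D.2].

**Theorem 3.** *Take the softmax cross-entropy loss, inputs with $|x|\le r$, and any $L$ and $q$, and assume (5). There is a constant $K$, depending only on the architecture, the approximate activations, $R$, $r$ and $\lambda$, with the following property. For every $0<\eta\le1/\lambda$, every initialization of both paths, every sequence of labelled batches and every matrix $T$,*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\big[\ell(y,\hat y)-\ell(Tx,\hat y)\big]_t\le\frac\lambda4\big(|R|^2+|T|^2\big)+K\eta.\tag{17}$$

*Proof.* Call a constant *admissible* if it depends only on the quantities allowed for $K$. We first show that all weights and error signals are eventually bounded by admissible constants, uniformly over samples.

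The output signal satisfies $|e|\le\sqrt2$. Suppose the error signal of some layer is eventually bounded by an admissible constant. Its approximate activation is bounded because $|x|\le r$. Each trained parameter $M$ of that layer, forward or feedback, then eventually satisfies

$$|M(t+1)|\le(1-\eta\lambda)|M(t)|+\eta c$$

with $c$ admissible. Hence $|M(t)|\le c/\lambda+1$ for large $t$. Each error signal involves only $e$, slope matrices of norm at most one, and the feedback matrices of later layers. Induction from the output to the input proves the claim.

The difference between a forward matrix and its feedback partner is multiplied by $1-\eta\lambda$ at each step, so it tends to zero. Let $d'$ be the vector $d$ computed with the feedback matrices. The vectors $d$ and $d'$ are values of the same polynomial, with the same $x$, $e$ and slope matrices. They are evaluated at two bounded sets of weights whose difference tends to zero. Thus $d'-d\to0$ uniformly over samples.

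As in Lemma 2, $\Delta\xi=\eta([d']_t-\lambda\xi)$. Choose an admissible $K$ with $\frac12|[d']_t-\lambda\xi|^2\le K$ for large $t$. Completing the square gives

$$-\langle\xi-\xi_T,\xi\rangle\le\tfrac14|\xi_T|^2=\tfrac14\big(|R|^2+|T|^2\big).$$

Combining these facts with (14) and the boundedness of $\xi$, we obtain for large $t$

$$\frac{V(t+1)-V(t)}\eta\le\big[\ell(Tx,\hat y)-\ell(y,\hat y)\big]_t+\frac\lambda4\big(|R|^2+|T|^2\big)+K\eta+o(1).$$

Averaging over $t$ and using $V\ge0$ proves (17). □

For example, suppose a matrix $T_0$ always scores the correct class at least $1$ above every other class. Then $\ell(sT_0x,\hat y)\le n_y\exp(-s)$. Choosing $s$ large, then $\lambda$ small, then $\eta$ small makes the long-run average loss as small as desired. None of these choices depends on the initialization.

## C Shortcut effect and the limits of the theorems

Woo et al. [1, Appendix E] explain the benefit of shortcuts by the similarity between their update and that of backpropagation. Lemma 2 identifies another mechanism. Because of the shortcuts, each $W_l^T\delta_l$ reaches the first layer without passing through an activation slope. The update of $A$ therefore cancels the contribution of the block weights $W_l$ to the first-order change of $V$. The following examples mark the limits of this effect.

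**Proposition 2.** *Let $\phi$ be ReLU, let all biases be present, and use discrete updates with the squared loss.*

1. *Let $L\ge1$ and $|x|\le r$, and remove the shortcuts. On a nonempty open set of initializations, Forward Alignment keeps the output independent of $x$ at every step.*
2. *With shortcuts, there are initializations from which Forward Alignment keeps the output affine in $x$ at every step, whatever the target.*
3. *With shortcuts, centered inputs and $\hat y=Tx$, full-batch backpropagation never leaves the zero initialization.*

*Proof.* For part 1, take every entry of $b_{1,0}$ below $-r\|W_1A\|$. Then $\phi(z_{1,0})=0$ and $\delta_1=0$ for all inputs. Without shortcuts, $g_0=W_1^T\delta_1=0$. So $A$, $W_1$ and $b_{1,0}$ never change.

For part 2, take $W_l=0$ and $b_{l,0}$ entrywise negative for every $l\le L$. Then $\delta_l=0$, so these parameters never change. Each block adds a vector independent of $x$.

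For part 3, at zero we have $h_L=0$, $g_L=0$ and $[e]=T[x]=0$. Every gradient vanishes. □

Theorem 1 therefore fails without shortcuts, and it fails for backpropagation. Affine targets are covered by appending a constant coordinate to $x$. By part 2, no guarantee of zero loss from every initialization can cover a larger class of targets in these ReLU networks.

We have not proved that the weights converge, and (16) and (17) concern time averages. The theorems do not cover normalization layers, or ASAP with a shared activation that is refreshed every few layers.
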